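# The Price of Delay in Quadratic-Gaussian Strategic Communication with Side Information: Low- and High-SNR Asymptotics

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies Stackelberg communication over an additive Gaussian channel with quadratic costs and receiver side information. The source, the private information and the side information are scalar, jointly Gaussian and nondegenerate. Akyol, Langbort and Başar showed that uncoded transmission attains the Shannon limit exactly under a matching condition. For every unmatched model, we find sharp asymptotics of the transmitter's equilibrium cost at finite blocklength $n$, at both extremes of the signal-to-noise ratio $p$. As $p\to0$ with $n$ fixed, the gap to the Shannon limit is asymptotic to an explicit multiple of $p\sqrt{\log\log(1/p)/\log(1/p)}$, whereas single-letter linear strategies leave a gap of order $p$. As $p\to\infty$, the excess over the noiseless cost is determined up to a factor $1+o(1)$, uniformly in $n$, by the largest code with error probability $1/p$ for a Gaussian channel that describes the side information. Consequently, uncoded transmission asymptotically minimizes this excess if and only if $\limsup n/\log p\le4(1-r^2)/r^2$, where $r$ is the correlation that the matching condition sets to zero.

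## I. INTRODUCTION

Suppose that a transmitter commits to an encoding of a source $X$ and of private information $\theta$. A receiver sees the encoding through a noisy channel and estimates $X$ with the help of side information (SI) $W$. The transmitter would like the estimate to be near $X+\theta$. For the quadratic-Gaussian (Q-G) version of this game, the main theorem of Akyol, Langbort and Başar [1, Theorem 9] says that uncoded transmission of an effective source $V$ is optimal among strategies of unrestricted delay exactly when $V$ is uncorrelated with $W$. This condition holds only on a null set of parameters. Elsewhere, the theorem does not determine the equilibrium cost at any finite delay; see [1, Remark 4].

This work determines that cost at low and at high signal-to-noise ratio (SNR). At low SNR, a single-letter on-off strategy obtains the whole Wyner–Ziv gain to first order. We find the exact second-order loss and show that no fixed blocklength reduces it (Theorem 2). At high SNR, the situation is reversed: a fixed blocklength asymptotically obtains none of the Wyner–Ziv gain. Our main result gives the leading term of the cost due to channel noise for all blocklengths at once (Theorem 3). It yields a necessary and sufficient matching condition for asymptotic optimality that involves the delay (Corollary 1). Both theorems also apply to the non-strategic Gaussian problem.

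Earlier work on strategic coding includes the journal treatment [2], the finite-alphabet coding theorem with SI of Le Treust and Tomala [3], and Akyol's vector Gaussian rate-distortion functions [4]. These characterize limits with unrestricted delay. For the non-strategic problem, modulo mappings and numerically optimized mappings are known to improve on linear ones at suitable parameters [5]–[7], and Lev and Khina [8] record the optimal zero-delay distortion as unknown. We are not aware of earlier sharp asymptotics of the present kind, even in that case.

Several ingredients are borrowed. Rare large inputs are the flash signals of Verdú [9], which Koch and Lapidoth combined with threshold detection [10]. Lu and Li [11] use a related tail construction in Witsenhausen's problem. Our high-SNR encoder has the quantize-and-fold form of [5], [6]. Covering a source space by copies of a channel code goes back to Ahlswede and Dueck [12], and a corresponding link between channel reliability and lossless variable-rate coding with SI appears in [13].

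## II. PRELIMINARIES

### A. Notation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The standard Gaussian density is $\varphi$, and $Q(x)$ is the standard Gaussian tail probability. The source statistics stay fixed in all limits, and constants may depend on them. We write $L=|\log p|$, where $p$ is the SNR.

### B. The Game and an Overview of Known Results

The triples $(X_t,\theta_t,W_t)$ are i.i.d., zero-mean and Gaussian, with a positive definite covariance matrix. We scale $W_t$ and the channel noise to have unit variance. Letters without a time index denote blocks of length $n$, or single samples when the context is clear.

An *$n$-letter strategy* is a conditional distribution of $U\in\mathbb R^n$ given $(X,\theta)$, with $\mathbb E|U|^2\le np$. The receiver observes $W$ and $Y=U+N$, where $N\sim\mathcal N(0,I_n)$ is independent of everything else. Its best response is $\hat X=\mathbb E[X|Y,W]$. The transmitter minimizes
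$$D_E=\tfrac1n\mathbb E|X+\theta-\hat X|^2 .$$

Let $a_1,a_2$ be the conditional standard deviations of $X$ and $X+2\theta$ given $W$, and let $\varrho\in(-1,1)$ be their conditional correlation. Put
$$\alpha=\frac{2a_1}{a_1+a_2},\qquad \mu=\frac{a_1a_2(1+\varrho)}2>0,\qquad \mu'=\frac{a_1a_2(1-\varrho)}2>0 .$$
The *effective source* $V$ is $X+\alpha\theta$ scaled to unit variance. Let $B$ be a unit-variance linear combination of $X$ and $\theta$ that is independent of $V$. The transmitter thus observes $S=(V,B)$, and
$$W=rV+bB+\omega Z_0=rV+\sigma Z,\qquad \sigma^2=1-r^2=b^2+\omega^2, \tag{1}$$
with $\sigma,\omega>0$. Here $Z_0$ is standard Gaussian and independent of $(S,U,N)$, and $Z$ is standard Gaussian and independent of $V$. Define $\zeta=(\zeta_1,\zeta_2)$ by
$$\zeta_1=\frac{V-rW}{\sigma}=\sigma V-\frac{rb}{\sigma}B-\frac{r\omega}{\sigma}Z_0,\qquad \zeta_2=\frac{\omega B-bZ_0}{\sigma}. \tag{2}$$
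Then $\zeta_1,\zeta_2,W$ are independent and standard Gaussian. Write $f_i=\mathbb E[\zeta_i|Y,W]$ and $\hat V=\mathbb E[V|Y,W]$. The next lemma is the usual reduction to error covariances (cf. [4]).

**Lemma 1.** *Every strategy has $D_E=\mathbb E\theta_1^2-\mu'+\Delta$, where*
$$\Delta=\frac{\mu}{n\sigma^2}\mathbb E|V-\hat V|^2+\frac{\mu'}n\mathbb E|f_2|^2
=\mu-\frac\mu n\mathbb E|f_1|^2+\frac{\mu'}n\mathbb E|f_2|^2. \tag{3}$$
*If the strategy depends on $S$ only through $V$, then $f_2=0$.*

*Proof.* Write $e_A=A-\mathbb E[A|Y,W]$. By orthogonality, $nD_E=\mathbb E|\theta|^2+\mathbb E[e_X\cdot e_{X+2\theta}]$. Consider the residuals of $X$ and $X+2\theta$ given $W$, scaled to unit variance. Their sum is $\sqrt{2(1+\varrho)}\,\zeta_1$, by the choice of $\alpha$. Their difference is orthogonal to $\zeta_1$ and $W$, so it is $\pm\sqrt{2(1-\varrho)}\,\zeta_2$. Hence
$$e_X\cdot e_{X+2\theta}=\mu|e_{\zeta_1}|^2-\mu'|e_{\zeta_2}|^2,$$
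which gives (3). Finally, $\zeta_2$ is independent of $(V,W)$. □

Revealing $V$ without noise gives $\Delta=0$. Thus $\Delta$ is the *excess cost* over the noiseless equilibrium. Let $\Delta_n(p)$ be its infimum over $n$-letter strategies.

The capacity bound $I(V,W;Y)\le\frac n2\log(1+p)$ and the Gaussian rate-distortion bound on $I(V;Y|W)$ give
$$\frac n2\log(1+p)\ \ge\ I(W;Y)+\frac n2\log\frac\mu\Delta . \tag{4}$$
Wyner–Ziv coding of $V$ [14], followed by channel coding, approaches the resulting bound $\Delta\ge\mu/(1+p)$. In our notation, the result of [1] therefore reads as follows.

**Theorem 1** ([1]). *The Shannon limit and the excess cost of the uncoded strategy $U=\sqrt p\,V$ are*
$$\Delta_\infty=\inf_n\Delta_n=\frac{\mu}{1+p},\qquad \Delta_{\rm lin}=\frac{\mu}{1+\sigma^2p}.$$
*They coincide if and only if $r=0$.*

In [1] the condition is written with a rate-dependent test channel coefficient. The argument above shows that this coefficient can be taken to be $\alpha$ at every rate.

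**From now on, $r\ne0$.** Our proofs use only (1)–(3). When $b=0$, the transmitter loses nothing by replacing $B$ with private randomness, and (3) becomes the non-strategic problem of conveying $V$ to a receiver that knows $W$.

## III. EQUILIBRIUM AT LOW SNR

In this section $n$ is fixed and $p\to0$. Put
$$\tau^2=1+\frac{r^2\omega^2}{\sigma^2},\qquad c=\frac{\sqrt2\,\tau}{\sigma},\qquad \ell=\sqrt{\frac{\log L}{L}} .$$
By (2), given $S=(v,\beta)$ we have $\zeta=z+\xi$, where
$$z=(z_1,z_2)=\Big(\sigma v-\frac{rb}\sigma\beta,\ \frac\omega\sigma\beta\Big),\qquad \xi=(\xi_1,\xi_2)=-\frac1\sigma(r\omega Z_0,\ bZ_0). \tag{5}$$

We first analyze an on-off strategy.

**Lemma 2.** *There are single-letter strategies with $\mu-\Delta\ge\mu p\,[1-(c+o(1))\ell]$.*

*Proof.* For large $t$, let
$$\mathcal E=\{|V-t|\le1,\ |B|\le1\},\qquad \varepsilon=\mathbb P(\mathcal E)=e^{-t^2/2+O(t)} .$$
Put $m=\sigma t$ and $d=\tau\sqrt{2\log m}+d_0$, where $d_0$ is a large constant. Send $U=(m+d)1_{\mathcal E}$. By continuity, $t$ can be chosen so that $\varepsilon(m+d)^2=p$, and then $t\sim\sqrt{2L}$.

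Let $\pi=\mathbb P(\mathcal E|W)$. This is bounded away from 1, since $V$ has conditional variance $\sigma^2$. The output depends on $S$ only through $1_{\mathcal E}$, so the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb Ef_2^2\le\mathbb E\big(\mathbb E[\zeta_2|1_{\mathcal E},W]\big)^2=\mathbb E\frac{(\mathbb E[\zeta_21_{\mathcal E}|W])^2}{\pi(1-\pi)}\le C\,\mathbb E[\zeta_2^21_{\mathcal E}]=O(\varepsilon). \tag{6}$$

For fixed $W$, the vector $\zeta$ is an invertible affine function of $S$ whose linear part is constant. Let $z_W$ be its value at $S=(t,0)$. Then $\mathcal E=\{\zeta\in z_W+\mathcal K\}$ for a fixed parallelogram $\mathcal K=-\mathcal K$. By this symmetry,
$$\pi\ge\mathbb P(\zeta\in\mathcal K)\,e^{-|z_W|^2/2}.$$
On $\mathcal E$, (5) gives $z_W=(m,0)+\xi+O(1)$.

Consider the detection event $\mathcal D=\{Y\ge|z_W|\}$. Since $Q(x)\le e^{-x^2/2}/(1+x)$ for $x\ge0$,
$$\mathbb P(N\ge|z_W|)\le C\,\mathbb E\frac{\pi}{1+|z_W|}=C\varepsilon\,\mathbb E\Big[\frac1{1+|z_W|}\,\Big|\,\mathcal E\Big]=O(\varepsilon/m). \tag{7}$$
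On $\mathcal E$ we have $|z_W|\le m+\xi_1+|\xi|^2/(2m)+O(1)$, and $\xi_1-N$ has variance $\tau^2$. For $d_0$ large enough, it follows that
$$\mathbb P(\mathcal D^c|\mathcal E)\le Q(\sqrt{2\log m})+\mathbb P(|\xi|^2>m)=O(1/m).$$

Comparing $f_1$ with the estimator $m1_{\mathcal D}$ gives $\mathbb Ef_1^2\ge\mathbb E[(2m\zeta_1-m^2)1_{\mathcal D}]$. The event $\mathcal E$ contributes $\varepsilon m^2+O(\varepsilon m)$. Its complement contributes $O(\varepsilon m)$, by (7) and the independence of $\zeta_1$ and $(N,W)$. With (3) and (6),
$$\mu-\Delta\ge\mu\varepsilon m^2\,[1-O(1/m)]=\mu p\,[1-(2+o(1))d/m].$$
Finally, $2d/m\sim c\ell$. □

The converse needs two estimates. The first will show that small inputs are inefficient.

**Lemma 3.** *There is $\kappa_0<1$ such that $\mathbb E\big|\mathbb E[\zeta_1g(S)|W]\big|^2\le\kappa_0\,\mathbb Eg(S)^2$ for all real square-integrable $g$.*

*Proof.* By Bessel's inequality conditionally on $W$, the operator $g\mapsto\mathbb E[\zeta_1g(S)|W]$ has norm at most 1. Its kernel with respect to $P_S\times P_W$ is $\zeta_1\,dP_{SW}/d(P_S\times P_W)$. This kernel is square integrable, because the canonical correlations of $S$ and $W$ equal $\sqrt{1-\omega^2}<1$. The operator is therefore compact and attains its norm.

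If the norm were 1, equality in Bessel's inequality would give $g(S)=h(W)\cdot(V-rW)$ almost surely, with $g\ne0$. Since $(S,W)$ has a positive density, comparing the coefficients of $V$ shows that $h$ is constant. Then $r\,h\cdot W$ is constant too. Hence $h=0$, a contradiction. □

The second estimate concerns large inputs. Define
$$\Psi(v,\beta,u)=\mathbb E\big[|\zeta_1|^2\,1\{|\zeta|\le|u+N|+2\}\,\big|\,S=(v,\beta)\big].$$

**Lemma 4.** *Fix $0<c'<c$. For all small $p$, if $|(v,\beta)|\le\sqrt{2L}+1$ and $|u|\ge L^{1/4}/2$, then $\Psi(v,\beta,u)\le(1-c'\ell)|u|^2$.*

*Proof.* Suppose that the inequality fails along a sequence $p\to0$. Write $x=|u|$ and $m=|z|$, with $z$ as in (5). Since $\Psi\le|z_1|^2+n$,
$$(1-o(1))x\le|z_1|\le m=O(\sqrt L). \tag{8}$$
In particular, $\ell=O(\sqrt{\log x}/x)$.

Let $\Pi$ be the probability of the event in the definition of $\Psi$. On that event $|\zeta_1|\le x+|N|+2$, so $\Psi\le x^2\Pi+O(x)$. Hence $1-\Pi\le x^{-1+o(1)}$.

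On the other hand,
$$|\zeta|\ge m+\frac{z\cdot\xi}m,\qquad |u+N|\le x+\frac{u\cdot N}x+\frac{|N|^2}{2x}.$$
With $\tau_z^2=1+\operatorname{Var}(z\cdot\xi/m)\in[1,2]$, these inequalities give
$$1-\Pi\ge Q\Big(\frac{x-m+3}{\tau_z}\Big)-\mathbb P(|N|^2>2x).$$
The last term is exponentially small in $x$. Therefore
$$x-m\ge(\tau_z-o(1))\sqrt{2\log x}. \tag{9}$$

By (8) and (9), $|z_1|\sim m\sim x$. Thus $|z_2|=o(m)$, which implies $|\beta|=o(m)$ and $\tau_z\to\tau$. By (5), $x\sim\sigma|v|\le(\sigma+o(1))\sqrt{2L}$. Since $\sqrt{\log x}/x$ is eventually decreasing,
$$c'\ell>1-\frac\Psi{x^2}\ge\frac{x^2-m^2-n}{x^2}\ge(2\tau-o(1))\frac{\sqrt{2\log x}}x\ge(c-o(1))\ell .$$
This contradicts $c'<c$. □

We can now determine the gap to the Shannon limit.

**Theorem 2.** *In the Q-G setting with $r\ne0$, for every fixed $n$ and as $p\to0$,*
$$\Delta_n(p)-\Delta_\infty(p)\ \sim\ \mu\,\frac{\sqrt{2(\sigma^2+r^2\omega^2)}}{\sigma^2}\;p\,\sqrt{\frac{\log\log(1/p)}{\log(1/p)}} .$$

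*Proof.* The right side is $\mu cp\ell$, and $\Delta_\infty=\mu-\mu p+O(p^2)$. Since $\Delta_n\le\Delta_1$, Lemma 2 gives the upper bound. By (3), it remains to show that for each $0<c'<c$, uniformly over strategies,
$$\mathbb E|f_1|^2\le np(1-c'\ell)+o(p\ell). \tag{10}$$
Call a quantity *negligible* if it is $O(pL^{-k})$ for every $k$, uniformly over strategies. Call a random vector negligible if its second moment is.

*Step 1: The SI rarely predicts an input.* Let $H=\min(|U|^2,1)$ and $H_W=\mathbb E[H|W]$. Gaussian hypercontractivity [15] states that
$$\|\mathbb E[h(S)|W]\|_2\le\|h(S)\|_{1+R^2},$$
where $R$ is the largest canonical correlation. Here $R^2=1-\omega^2$. Apply this to $h=\mathbb E[H|S]\in[0,1]$, whose mean is at most $np$. We obtain
$$\mathbb EH_W^2=O(p^{1+\kappa_1})\quad\text{for some }\kappa_1>0. \tag{11}$$
The event $\{H_W>L^{-4}\}$ contributes at most $n\,\mathbb P(H_W>L^{-4})$ to $\mathbb E|f_1|^2$, which is negligible. All vectors below are set to zero on this event.

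Off this event, $\mathbb P(|U|>1/L\,|\,W)\le L^{-2}$. The density of $Y$ given $W=w$ is $\varphi(y)\Lambda(y,w)$, where
$$\Lambda(y,w)=\mathbb E[e^{U\cdot y-|U|^2/2}|w]\ge(1-L^{-2})\,e^{-|y|/L-1/(2L^2)} .$$
Put $T=L^{1/4}$. Then $\Lambda\ge1-o(1)$ for $|y|\le T$, and $\Lambda\ge\frac12e^{-|y|}$ for all $y$.

*Step 2: Outputs with $|y|\le T$.* Since $\mathbb E[\zeta_1|W]=0$,
$$f_1=\Lambda^{-1}\,\mathbb E[\zeta_1(e^{U\cdot y-|U|^2/2}-1)\,|\,w].$$
Let $U'=U1\{|U|\le1\}$. We have
$$|e^{U\cdot y-|U|^2/2}-1-U'\cdot y|\le Ce^{|y|^2}H .$$
For $|U|\le1$ this is Taylor's formula, and for $|U|>1$ it follows from $U\cdot y-|U|^2/2\le|y|^2/2$.

Splitting at $|\zeta_1|=L$ gives $\mathbb E[|\zeta_1|H\,|\,W]\le LH_W+p$. Since $e^{2T^2}=p^{-o(1)}$, (11) shows that $f_11\{|Y|\le T\}$ differs by a negligible vector from
$$g=\Lambda^{-1}\,\mathbb E[\zeta_1U'^{\top}|W]\,Y\,1\{|Y|\le T\}.$$
Integrate against $\varphi\Lambda$, and apply Lemma 3 to each coordinate of $\mathbb E[U'|S]$. This gives
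$$\mathbb E|g|^2\le(\kappa_0+o(1))\,\mathbb E|U'|^2 . \tag{12}$$

*Step 3: Outputs with $|y|>T$.* Split $f_1$ into terms $\mathbb E[\zeta_11_{\mathcal A}|Y,W]$ according to the following four events.

(a) $\mathcal A=\{|U|\le1\}$. The term equals
$$\Lambda^{-1}\mathbb E[\zeta_1(1_{\mathcal A}e^{U\cdot y-|U|^2/2}-1)|w].$$
The inner parenthesis is at most $Ce^{2|y|}\sqrt H$ in absolute value. By Cauchy–Schwarz, the second moment on $\{|Y|>T\}$ is at most $Cp\int_{|y|>T}e^{5|y|}\varphi(y)\,dy$, which is negligible.

(b) $\mathcal A=\{1<|U|\le T/2\}$. Here $|N|>T/2$. By Jensen's inequality, the second moment is at most
$$\mathbb P(|N|>T/2)\,\mathbb E[|\zeta_1|^21\{|U|>1\}]\le\mathbb P(|N|>T/2)\,(nL^2p+p),$$
which is negligible.

(c) $\mathcal A=\{|U|>T/2,\ |\zeta|>|Y|+2\}$. Conditioning on $Y=y$ multiplies probabilities given $W$ by at most $e^{|y|^2/2}/\Lambda\le2e^{|y|^2/2+|y|}$. Given $W$, the vector $\zeta$ is standard Gaussian in $\mathbb R^{2n}$. Hence
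$$\mathbb E[|\zeta|^21\{|\zeta|>|y|+2\}\,|\,y,w]\le C(|y|+2)^{2n}e^{-|y|}\le Ce^{-T/2}.$$
By conditional Cauchy–Schwarz, the second moment is at most $Ce^{-T/2}\,\mathbb P(|U|>1)$, which is negligible.

(d) $\mathcal A=\{|U|>T/2,\ |\zeta|\le|Y|+2\}$. Let $g'$ be this term, restricted to $\{|Y|>T\}$. By Jensen's inequality, $\mathbb E|g'|^2\le\mathbb E[\Psi(S,U)1\{|U|>T/2\}]$. The event $\{|S|>\sqrt{2L}+1\}$ contributes at most $CL^npe^{-\sqrt{2L}}$. Lemma 4 therefore gives
$$\mathbb E|g'|^2\le(1-c'\ell)\,\mathbb E|U-U'|^2+\text{negligible}. \tag{13}$$

The vectors $g$ and $g'$ have disjoint supports and second moments $O(p)$, and $f_1-g-g'$ is negligible. Since $\kappa_0<1$ and $\mathbb E|U'|^2+\mathbb E|U-U'|^2\le np$, adding (12) and (13) proves (10). □

**Remark 1.** A single-letter linear strategy has $\mathbb Ef_1^2\le\operatorname{Cov}(\zeta_1,U)^2\le(1-r^2\omega^2/\sigma^2)p$, by (2). It therefore misses a fixed fraction of the gain $\mu-\Delta_\infty$ from communication. The on-off strategy misses a vanishing fraction.

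**Remark 2.** Restricting the transmitter to strategies that use only $V$ gives the model with $b=0$ and $\omega=\sigma$. If the actual $b$ is nonzero, this strictly increases the constant in Theorem 2. At fixed delay and low SNR, it is then suboptimal to encode the effective source alone, by any mapping.

## IV. THE SIDE INFORMATION CHANNEL

From here on, $p\to\infty$. The *SI channel* is the Gaussian channel $v\mapsto rv+\sigma Z$ on $\mathbb R^n$. Its SNR and capacity are
$$s=\frac{r^2}{\sigma^2},\qquad C_W=\frac12\log\frac1{\sigma^2}.$$
Let $M_n(p)\ge1$ be the largest size of a code for this channel with words of norm at most $\sqrt n$ and average error probability at most $1/p$. We use three standard facts.

**(F1)** By the Neyman–Pearson lemma, moving an input by a distance $x$ raises an error probability $Q(a)$ to at most $Q(a-\sqrt s\,x)$. Two words at distance $x$ have average error probability at least $Q(\sqrt s\,x/2)$. So, for large $p$, a code in the ball of radius $L^{1/3}$ with average error at most $p^{-1/2}$ has only one word. In particular, $M_n(p)=1$ for $n<\sqrt L$.

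**(F2)** By Fano's inequality, $\log M_n(p)\le(nC_W+\log2)/(1-1/p)$.

**(F3)** The error exponent is positive below capacity [16]. So for each $\delta>0$ there is $K\ge1$ such that $\log M_n(p)\ge n(C_W-\delta)$ for all large $p$ and all $n\ge KL$.

The next lemma shows that small changes in the power and in the error exponent have little effect on the rate.

**Lemma 5.** *Fix $\delta\in(0,\frac12)$ and put $\eta=\delta/20$. Let $p$ be large and $n\ge\sqrt L$. Suppose that a code with $M$ words of norm at most $(1+\eta)\sqrt n$ has average error at most $p^{-1+\eta}$. Then there is a code with at least $e^{-\delta n}M$ words and maximal error at most $p^{-1-\eta}$, whose words have a common norm in $(0,(1-2\eta)\sqrt n\,]$.*

*Proof.* If $M\le e^{\delta n}$, one word suffices. Otherwise, use nearest-neighbor decoding and keep the words with error at most $Q(a):=2p^{-1+\eta}$. At least half of the words remain.

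*Dilation* (cf. [18]). For a remaining word, the set $\mathcal K$ of noise vectors giving correct decoding is convex and has Gaussian measure at least $1-Q(a)$. Its closure contains the centered ball of radius $a$, since otherwise it would lie in a half-space of smaller measure.

Dilating the code by $\lambda=1+2\eta$ replaces $\mathcal K$ by $\lambda\mathcal K=\mathcal K+(\lambda-1)\mathcal K$. The Gaussian isoperimetric inequality [17] says that the $h$-neighborhood of a set of measure at least $1-Q(a)$ has measure at least $1-Q(a+h)$. Each error is therefore at most $Q(\lambda a)$. This is at most $p^{-1-2\eta}$, because $\lambda^2(1-\eta)>1+2\eta$. The words now have norm at most $\rho=(1+4\eta)\sqrt n$.

*Recentering.* Let $u=\sqrt{1-e^{-\delta}}$, so $u^2\le\frac12$, and let $\Theta$ be uniform on the unit sphere. For a word $x$, the spherical cap $\{x\cdot\Theta\ge u|x|\}$ has probability at least $e^{-\delta n/2-o(n)}$. On this event,
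$$|x-u\rho\Theta|^2\le|x|^2-2u^2\rho|x|+u^2\rho^2\le(1-u^2)\rho^2\le(1-2\eta)^2n .$$
The middle inequality follows from convexity in $|x|\in[0,\rho]$. Thus some translate of the code has a fraction $e^{-\delta n/2-o(n)}$ of its words in the required ball. Keep those words.

*Equalizing the norms.* By (F1), at most one word has norm below 1; discard it. Group the others by $\lfloor n\log|x|\rfloor$, and keep the largest of the $O(n\log n)$ groups. Shrink its words radially to their smallest norm. Each moves by at most 1, so by (F1) the errors remain below $p^{-1-\eta}$. At least $e^{-\delta n}M$ words are left. □

A transmitter that knows $B$ can make $Y$ depend on $Z$, so the receiver need not face the SI channel. The next lemma uses the penalty $\mu'>0$ in (3) to overcome this difficulty. It shows that the receiver's estimator $\hat V=\hat v(Y,W)$ remains reliable when $W$ is replaced by a fresh output of the SI channel.

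**Lemma 6.** *Fix $K$. Let $n\le KL$, and consider a strategy with $\Delta\le\Delta_{\rm lin}$. Put $\tilde V=V+L^{-3}N'$, where $N'$ is an independent standard Gaussian vector, and define*
$$\pi(y,v)=\mathbb P\big(|\hat v(y,rv+\sigma Z)-v|\ge1/L\big).$$
*Then $\mathbb E\,\pi(Y,\tilde V)\le L^{O(1)}/p$, uniformly over such $n$ and strategies.*

*Proof.* Write $A\lesssim A'$ for $A\le L^{O(1)}A'$. A standard Gaussian vector in $\mathbb R^n$ has norm above $L$ with probability $e^{-\Omega(L^2)}$. Truncating it at norm $L$ therefore changes it by less than $1/p$ in mean square.

*Step 1: Conditioning on $\tilde V$.* By (3), $\mathbb E|V-\hat V|^2\lesssim1/p$ and $\mathbb E|f_2|^2\lesssim1/p$. Comparing the law of $\tilde V$ given $V$ with $\mathcal N(\hat V,L^{-6}I_n)$ gives
$$I(\zeta_2;\tilde V|Y,W)\le I(V;\tilde V|Y,W)\le\tfrac12L^6\,\mathbb E|V-\hat V|^2\lesssim1/p .$$
For $\zeta'=\zeta_21\{|\zeta_2|\le L\}$, Pinsker's inequality gives
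$$\mathbb E\big|\mathbb E[\zeta'|Y,W,\tilde V]-\mathbb E[\zeta'|Y,W]\big|^2\le2L^2I(\zeta_2;\tilde V|Y,W).$$
Consequently,
$$\mathbb E\big|\mathbb E[\zeta_2|Y,W,\tilde V]\big|^2\lesssim1/p. \tag{14}$$

*Step 2: The conditional density of $W$.* Let $q$ be the density of $W$ given $(Y,\tilde V)=(y,v)$. Since $Z_0$ is independent of $(S,Y,\tilde V)$, this density is smooth and positive, and
$$\nabla\log q(w)=-\omega^{-1}\,\mathbb E[Z_0|y,v,w].$$
Let $\gamma=\mathcal N(rv,\sigma^2I_n)$, and let $F$ be the ratio of $q$ to the density of $\gamma$. The identity $\sigma Z_0=\omega Z-b\zeta_2$ yields
$$\nabla\log F(w)=\frac r{\sigma^2}\mathbb E[V-\tilde V|y,v,w]+\frac b{\sigma\omega}\mathbb E[\zeta_2|y,v,w].$$
Split $N'$ at norm $L$ and use (14). We obtain
$$|\nabla\log F|\le h+e(y,v,w),\qquad h=O(L^{-2}),\qquad \mathbb E\,e(Y,\tilde V,W)^2\lesssim1/p,$$
where $h$ is deterministic. Put $\varepsilon(y,v)=\int e^2F\,d\gamma$, so that $\mathbb E\,\varepsilon(Y,\tilde V)\lesssim1/p$.

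*Step 3: $F$ is rarely small.* We claim that
$$\gamma(F\le1/16)\le C(L^2\varepsilon+p^{-2}). \tag{15}$$
This is trivial if $\varepsilon>1/100$, so assume otherwise. The function $\psi=\sqrt F$ satisfies $\int\psi^2d\gamma=1$ and $|\nabla\psi|\le(h+e)\psi/2$. The Gaussian Poincaré inequality, $\operatorname{Var}_\gamma\psi\le\sigma^2\int|\nabla\psi|^2d\gamma$, gives
$$\operatorname{Var}_\gamma\psi\le(h^2+\varepsilon)/2\le1/100 .$$
By Chebyshev's inequality, $\gamma(\psi\ge\frac12)\ge\frac12$.

Define $g=(\min\{1,e^{-L(4\psi-1)}\}-1/p)_+$. It vanishes on $\{\psi\ge\frac12\}$ and equals $1-1/p$ on $\{\psi\le\frac14\}$. Almost everywhere,
$$|\nabla g|\le Lh\,(g+1/p)+2Le\psi .$$
Since $g$ vanishes on a set of measure at least $\frac12$, we have $\int g^2d\gamma\le2\operatorname{Var}_\gamma g$. A second use of the Poincaré inequality gives
$$\int g^2d\gamma\le6L^2h^2\Big(\int g^2d\gamma+p^{-2}\Big)+24L^2\varepsilon .$$
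As $Lh\to0$, this proves (15).

*Step 4: Conclusion.* By (15), every Borel set $\mathcal A$ satisfies
$$\gamma(\mathcal A)\le16\int_{\mathcal A}q+C(L^2\varepsilon+p^{-2}).$$
Take $\mathcal A=\{w:|\hat v(y,w)-v|\ge1/L\}$ and average over $(y,v)$. The lemma follows, because
$$\mathbb P(|\hat V-\tilde V|\ge1/L)\le4L^2\,\mathbb E|\hat V-V|^2+\mathbb P(|N'|\ge L^2/2)\lesssim1/p .\qquad\square$$

## V. EQUILIBRIUM AT HIGH SNR

We first turn a code for the SI channel into a strategy.

**Lemma 7.** *Fix $K$ and $\delta\in(0,\frac12)$. For large $p$ and $\sqrt L\le n\le KL$,*
$$\Delta_n(p)\le e^{3\delta}\,\frac{\mu}{\sigma^2p}\,M_n(p)^{-2/n}.$$

*Proof.* Let $\eta=\delta/20$. Lemma 5 gives a spherical code with $M'\ge e^{-\delta n}M_n(p)$ words and maximal error at most $p^{-1-\eta}$. By (F2), $M'^{1/n}$ is bounded. Rotating this code or enlarging its radius does not increase its errors, since the decoder can rescale and add noise.

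*Labels.* Partition $\mathbb R^n$ into cubes of side $1/n$ centered on the lattice $n^{-1}\mathbb Z^n$. Call a cube *typical* if it lies in the shell
$$\mathcal A=\{v:(1-2\eta)\sqrt n\le|v|\le(1+2\eta)\sqrt n\}.$$
The cube containing $V$ is typical with probability $1-e^{-\Omega(n)}$. There are at most $\nu=n^n\operatorname{vol}(\mathcal A)=e^{O(n\log n)}$ typical cubes.

Rotate and enlarge the code at random, so that each word is uniform on $\mathcal A$. By (F1), no two words share a cube. A given typical cube therefore contains a word with probability $M'/\nu$. Among $J=\lceil n^2\nu/M'\rceil$ independent copies, it is missed with probability at most $e^{-n^2}$. We can thus fix $J$ copies that together meet every typical cube.

Assign to the copies the $J$ lattice points of smallest norm, and label each typical cube by the point assigned to the first copy that meets it. By comparing volumes, these labels have norm at most
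$$(2n^2/M')^{1/n}(1+2\eta)\sqrt n+1 .$$
Label an atypical cube by its center, with the first coordinate moved a distance $n$ away from zero. These labels are distinct from each other and from the typical labels.

*Encoder.* If the cube of $V$ has center $x$ and label $x'$, send
$$U=a\big[(1+\eta)x'+V-x\big],$$
where $a>0$ is chosen so that $\mathbb E|U|^2=np$. Atypical cubes contribute $o(1)$ to $\mathbb E|U/a|^2$. Hence
$$a^{-2}\le\big((1+4\eta)^2+o(1)\big)\,M'^{-2/n}/p. \tag{16}$$
The input depends only on $V$, so $f_2=0$. Any estimator of $V$ therefore gives an upper bound on $\Delta$.

*Estimator.* Round $Y/a$ to the lattice $(1+\eta)n^{-1}\mathbb Z^n$. This recovers $x'$ unless $\max_t|N_t|\ge a\eta/(2n)$, an event of probability below $p^{-2}$.

An atypical label determines $x$. A typical label determines a copy of the code, one of whose words lies in the cube of $V$ and hence within distance 1 of $V$. By (F1), decoding $W=rV+\sigma Z$ with this copy recovers that word, and thus $x$, except with probability $p^{-1-\eta+o(1)}$.

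Form $x+Y/a-(1+\eta)x'$ from the decoded values, and project it onto the ball of radius $L$. If $|V|\le L$, the squared error is at most $|N|^2/a^2$ when both decodings succeed, and at most $4L^2$ otherwise. The event $\{|V|>L\}$ contributes $o(1/p)$. Thus
$$\mathbb E|V-\hat V|^2\le n/a^2+o(1/p).$$
Now use (3), (16) and $(1+4\eta)^2<e^\delta$. □

Our main result says that this construction is asymptotically optimal.

**Theorem 3.** *In the Q-G setting with $r\ne0$, as $p\to\infty$ and uniformly over all $n\ge1$,*
$$\Delta_n(p)=(1+o(1))\,\frac{\mu}{(1-r^2)\,p}\;M_n(p)^{-2/n}. \tag{17}$$

*Proof.* Fix $\delta\in(0,\frac12)$, put $\eta=\delta/20$, and take $K$ from (F3). It suffices to prove (17) up to a factor $e^{O(\delta)}$.

*Upper bound for $n\le KL$.* For $n\ge\sqrt L$ this is Lemma 7. For $n<\sqrt L$ we have $M_n(p)=1$, and the uncoded strategy suffices.

*Lower bound for $n\le KL$.* Take a strategy with $\Delta\le\Delta_{\rm lin}$, and use the notation of Lemma 6. Let $\rho=(1+\eta)\sqrt n$ if $n\ge\sqrt L$, and $\rho=L^{1/3}$ otherwise. Define
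$$\mathcal G_y=\{v:|v|<\rho,\ \pi(y,v)<p^{-1+\eta}\}.$$
Lemma 6, Markov's inequality and Gaussian concentration give
$$\mathbb P(\tilde V\notin\mathcal G_Y)=O(L^{-k})\quad\text{for every }k. \tag{18}$$

The set $\mathcal G_y$ is open, since $\pi(y,\cdot)$ is upper semicontinuous. Go through its rational points in a fixed order, keeping each one that is at distance at least $2/L$ from those already kept. This produces a finite set $\mathcal C_y$, measurably in $y$, such that every point of $\mathcal G_y$ is within $2/L$ of $\mathcal C_y$.

The sets $\{w:|\hat v(y,w)-v|<1/L\}$, for $v\in\mathcal C_y$, are disjoint. They make $\mathcal C_y$ a code for the SI channel with maximal error below $p^{-1+\eta}$. By Lemma 5 if $n\ge\sqrt L$, and by (F1) otherwise, it has at most $e^{\delta n}M_n(p)$ words.

Let $V^*$ be the word of $\mathcal C_Y$ nearest to $\tilde V$, or 0 if there is none. Then
$$H(V^*|Y)\le\log M_n(p)+\delta n .$$
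By (18) and $|V^*|\le\rho$, we have $\mathbb E|V-V^*|^2\to0$. Thus $\mathbb E|W-rV^*|^2\le n(\sigma^2+o(1))$. The maximum-entropy bound gives
$$I(W;Y)\ge I(W;Y,V^*)-H(V^*|Y)\ge-\frac n2\log(\sigma^2+o(1))-\log M_n(p)-\delta n .$$
Substitution in (4) yields
$$\Delta\ge\frac{\mu\,e^{-2\delta}\,M_n(p)^{-2/n}}{(\sigma^2+o(1))(1+p)} .$$
All the estimates are uniform in $n$ and in the strategy.

*Both bounds for $n>KL$.* By (F2) and (F3), $M_n(p)^{-2/n}=\sigma^2e^{O(\delta)}$. The lower bound then follows from $\Delta_n\ge\mu/(1+p)$. For the upper bound, split the block into pieces with lengths between $KL$ and $3KL$, and apply Lemma 7 and (F3) to each piece. □

Theorem 3 gives the following delay-dependent form of the matching condition.

**Corollary 1.** *Let $r\ne0$, $p\to\infty$ and $n=n(p)$. Then $\Delta_n/\Delta_{\rm lin}\to1$ if and only if*
$$\limsup_{p\to\infty}\frac{n}{\log p}\le\frac{4(1-r^2)}{r^2}. \tag{19}$$
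*If $n/\log p\to\infty$, then $\Delta_n/\Delta_\infty\to1$.*

*Proof.* By Theorem 3, $\Delta_n/\Delta_{\rm lin}\to1$ if and only if $\log M_n(p)=o(n)$. The right side of (19) is $4/s$.

Assume (19). By (F1), we may suppose that $n\ge\sqrt L$. Lemma 5 gives $M'\ge e^{-\delta n}M_n(p)$ words of norm at most $\sqrt n$ with errors at most $p^{-1-\eta}$. By (F1), their squared distances are at least
$$(8(1+\eta)-o(1))L/s\ge(2+\eta)n .$$
Their pairwise inner products are therefore at most $-\eta n/2$. The squared norm of their sum is nonnegative, so $M'\le1+2/\eta$. As $\delta$ is arbitrary, $\log M_n(p)=o(n)$.

If (19) fails, there is $u\in(0,1)$ such that $s(1-2u)n/4\ge L$ along a subsequence. Take $0<\delta<\min(u^2/2,\,su/4)$. A spherical cap of angle $\arccos u$ has measure at most $e^{-nu^2/2}$. Greedy selection therefore gives $\lfloor e^{\delta n}\rfloor$ words of norm $\sqrt n$ with pairwise inner products at most $un$. By the union bound, their errors are at most $e^{\delta n-s(1-u)n/4}\le1/p$. Hence $\log M_n(p)\ne o(n)$.

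The last assertion follows from Theorem 3, (F2) and (F3). □

**Remark 3.** For larger delays the limit is explicit. Write a rate as $R=-\log\sin\phi$ with $\phi\in(0,\pi/2)$, and put
$$E(R)=\frac s2-\frac{\sqrt s}2\,G\cos\phi-\log(G\sin\phi),\qquad G=\frac{\sqrt s\cos\phi+\sqrt{s\cos^2\phi+4}}2 .$$
Shannon [16] proved that this continuous, strictly decreasing function is the exact error exponent for $R_c<R<C_W$, where
$$R_c=\tfrac12\log\Big(\tfrac12+\tfrac s4+\tfrac12\sqrt{1+s^2/4}\Big).$$
If $n/\log p\to\kappa$ with $1/E(R_c)<\kappa<\infty$, Theorem 3 therefore gives $\Delta_n/\Delta_{\rm lin}\to e^{-2R}$, where $R\in(R_c,C_W)$ solves $E(R)=1/\kappa$.

## VI. DISCUSSION

We have determined the cost of finite delay in the unmatched scalar Q-G game at both extremes of the SNR. At low SNR, a single letter attains the Shannon gain to first order, and every fixed blocklength has the same explicit second-order loss. At high SNR, the excess cost is governed by the best code for the SI channel, and coding reduces its leading term exactly when the blocklength passes the threshold (19).

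The results are asymptotic, and the finite-delay equilibrium at a given intermediate SNR is not determined here. Neither is the low-SNR behavior when the blocklength grows as $p\to0$. Between the threshold (19) and the range of Remark 3, formula (17) remains valid, but evaluating it amounts to finding the reliability function of the Gaussian channel below the critical rate, which is only partly known.

## REFERENCES

[1] E. Akyol, C. Langbort, and T. Başar, "On the role of side information in strategic communication," arXiv:1602.06406, 2016.

[2] E. Akyol, C. Langbort, and T. Başar, "Information-theoretic approach to strategic communication as a hierarchical game," *Proc. IEEE*, vol. 105, 2017.

[3] M. Le Treust and T. Tomala, "Strategic communication with side information at the decoder," arXiv:1911.04950, 2019.

[4] E. Akyol, "Semantic rate distortion and posterior design: Compute constraints, multimodality, and strategic inference," arXiv:2602.03949, 2026.

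[5] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] X. Chen and E. Tuncel, "Zero-delay joint source-channel coding using hybrid digital-analog schemes in the Wyner–Ziv setting," *IEEE Trans. Commun.*, vol. 62, 2014.

[7] E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] O. Lev and A. Khina, "Schemes for LQG control over Gaussian channels with side information," arXiv:2004.03927, 2020.

[9] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[10] T. Koch and A. Lapidoth, "At low SNR, asymmetric quantizers are better," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[12] R. Ahlswede and G. Dueck, "Good codes can be produced by a few permutations," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

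[13] J. Chen, D.-k. He, A. Jagmohan, and L. A. Lastras-Montaño, "On the reliability function of variable-rate Slepian–Wolf coding," *Entropy*, vol. 19, 2017.

[14] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Inf. Control*, vol. 38, 1978.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[16] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[17] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[18] H. J. Landau and L. A. Shepp, "On the supremum of a Gaussian process," *Sankhyā Ser. A*, vol. 32, 1970.
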